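# Exact Funnel Control Under Hard and Soft Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a bounded input can enforce a soft output constraint at *every* instant at which it is compatible with a hard one, with no tolerance and no recovery transient. For polytopic constraints the answer is decided by their shapes. Suppose that a scaled copy of the hard set is a Minkowski summand of the reflected soft set, as is always the case for aligned boxes. Then a closed-form planner and a model-free controller solve the problem for uncertain Euler–Lagrange systems. We assume that the facets move parallel to themselves with bounded acceleration and without degenerating, that the output starts strictly inside the admissible region, and that the instants at which the two sets merely touch form a null set. If the summand condition fails, there is an analytic motion of the soft set for which no trajectory of bounded acceleration succeeds, and a tolerance $\delta$ costs an acceleration of order $1/\delta$. Finally, for a soft rectangle translating in the plane, we determine all fixed convex hard sets for which the problem is solvable.

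## I. Introduction

Safety and performance specifications often act on the same output, and they may contradict each other for part of the time. Safety is then treated as a hard constraint and performance as a soft one. Optimization-based designs express this priority through slack variables and rely on a model of the plant [1]. Funnel control [2], [3] and prescribed performance control [4], [5] need no model, but they must be given a feasible funnel.

Mehdifar, Bechlioulis and Dimarogonas [6] brought the two priorities into funnel control. For box constraints they introduced the *constraint consistent region* (CCR), which is the intersection of the hard and soft sets when these meet, and the hard set otherwise. Since the CCR is discontinuous in time, they replace it by a continuous funnel of positive width. This funnel starts to relax the soft constraint before a conflict begins and restores it exponentially afterwards. Exact recovery is left there as future work. Their later paper [7] treats coupled constraints through a dynamic relaxation law, and reviews other extensions, including an event-triggered relaxation.

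Faster recovery cannot remove the whole loss. Next to the beginning or end of a conflict the CCR becomes arbitrarily thin, so it contains no funnel whose width is bounded below. We therefore ask: *can the output be kept in the CCR itself by a bounded input, and does it matter that the constraints are boxes?*

Two lines of work are close to this question. Funnels that close at a prescribed terminal time were used for exact tracking in [8], [9], and scaling by a vanishing function is the basis of prescribed-time control [10]. In our problem the funnel must close and reopen at times that are not known in advance and that may accumulate. On the geometric side, Balashov and Repovš [11] studied continuous selections from the intersection of two translated convex bodies. These exist for all polytopes and all planar bodies. A mechanical system needs a selection with bounded acceleration, which must also remain in the hard set when the intersection disappears. Finiteness principles for general smooth selection problems are given in [12], but we know of no description of the shapes that admit such a selection.

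We show that for polytopes the deciding condition is that a scaled copy of the hard set be a Minkowski summand of the reflected soft set. Under this condition and the regularity assumptions of Section II, a model-free controller keeps the output in the CCR with bounded input, provided that the output starts in its interior and the contact instants form a null set (Theorem 2). The proof rests on a controller for funnels that close on an arbitrary null set (Theorem 1). If the condition fails, one analytic motion of the soft set defeats every controller with bounded signals, even one that knows the plant and the future (Theorem 3). In particular, the only hard polytopes that work with a soft box are the aligned boxes of [6]. For a soft rectangle in the plane, Theorem 4 extends the classification to all fixed convex hard sets.

## II. Problem Formulation

We study the Euler–Lagrange (EL) system

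$$\dot x=v,\qquad M(x)\dot v+N(x,v)=u+d(t),\tag{1}$$

with output $x\in\mathbb R^n$, where $N$ collects the Coriolis, gravitational and friction terms.

**Assumption 1.** The matrix $M(x)$ is symmetric and positive definite, $M$ and $N$ are locally Lipschitz, and $d$ is measurable and bounded. Neither these functions nor bounds on them are available to the designer.

We write $B(x,\rho)$ for the closed Euclidean ball, and $W^{2,\infty}$ for the bounded $C^1$ functions with bounded, Lipschitz derivative. Sums and differences of sets are taken elementwise. The *normal fan* of a polytope groups the vectors $a$ according to the face on which $a^\top x$ is maximized.

The hard constraint is $x(t)\in H(t)$ and the soft constraint is $x(t)\in S(t)$.

**Assumption 2.** The sets $H(t)$ and $S(t)$ are $n$-dimensional polytopes whose normal fans do not depend on $t$. Their vertices, stacked in a vector $P(t)$, belong to $W^{2,\infty}$, and their edge lengths are bounded away from zero.

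Thus the facets move parallel to themselves. For boxes this is the setting of [6], with one more bounded derivative.

The constraints are *compatible* at time $t$ if $H(t)\cap S(t)\ne\emptyset$, and *in conflict* otherwise. The *contact set* $Z$ consists of the times at which $H(t)\cap S(t)$ is nonempty but has empty interior. For a tolerance $\delta\in[0,1]$, define the convex set

$$R_\delta(t)=\begin{cases}\{x\in H(t):\operatorname{dist}(x,S(t))\le\delta\}&\text{if compatible},\\ H(t)&\text{if in conflict}.\end{cases}\tag{2}$$

The CCR is $R_0(t)$.

**Problem (Exact constraint consistency).** Using $x$, $v$ and the signals $P$, $\dot P$ without preview, design a model-free control law such that $x(t)\in R_0(t)$ for all $t\ge0$, with $v$ and $u$ bounded.

**Remark 1.** Unlike [6], we use closed constraints. This is unavoidable: when a soft interval leaves a hard one, an output that stays in both for as long as possible must reach the hard boundary. Our controller will satisfy the strict inequalities at all times outside $Z$.

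For $\delta=0$ we will require $Z$ to have measure zero. This holds when contacts are isolated, but no dwell time is needed. By Fubini's theorem it holds after almost every constant translation of $S(\cdot)$.

## III. Main Results

We first plan a funnel inside $R_\delta(t)$ which, for $\delta=0$, closes exactly on $Z$. We then design a controller for such funnels and analyze it. Last, we show that the geometric condition used by the planner is necessary.

### A. Exact Constraint Consistent Funnel Planning

We call the constraints *matched* if there are a constant $\lambda>0$ and compact convex sets $Q(t)$ such that

$$-S(t)=\lambda H(t)+Q(t),\qquad t\ge0.\tag{3}$$

Aligned boxes are matched: take for $\lambda$ any positive lower bound on the ratios of the soft widths to the hard widths.

Let $p_0(t)$ be the average of the vertices of $H(t)$. The planner uses $\lambda$ and two constants $\underline\rho>0$ and $\bar\rho\ge2$ such that

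$$B(p_0(t),\underline\rho)\subseteq H(t),\qquad \operatorname{diam}H(t)\le\bar\rho .$$

Such constants exist because the range of $P$ has compact closure. Indeed, no edge collapses, so every configuration in this closure has the same two normal fans. We now drop the argument $t$.

Let $a_1,\dots,a_m$ be the inner unit normals of the facets of $S$, and put

$$b_j=\max_{x\in H}a_j^\top x,\qquad c_j=\min_{x\in S}a_j^\top x,\qquad \eta_j=b_j-c_j .$$

Since the fans are fixed, these are linear functions of $P$. For intervals, the $\eta_j$ are the two gap functions of [6].

Fix an integer $\nu\ge(n+1)/\lambda$. The *anchors* $p_1,\dots,p_L$ are all the averages of $\nu$ vertices of $H$, with repetitions allowed. The index sets

$$J_k=\{j:\ a_j^\top p_k<b_j\}$$

depend only on the fans, and hence not on time. With $\phi(\tau)=\tau_+^3/(1+\tau_+^3)$, where $\tau_+=\max\{\tau,0\}$, define

$$\omega_0=\frac1m\sum_{j=1}^m\phi(-\eta_j),\qquad \omega_k=\prod_{j\in J_k}\phi(a_j^\top p_k-c_j),\qquad r_0=\frac{\sum_{k=0}^L\omega_kp_k}{\sum_{k=0}^L\omega_k}.\tag{4}$$

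Finally, with $\kappa=(\underline\rho/(4\bar\rho))^{1/3}$, set

$$\chi=\omega_0+\prod_{j=1}^m\phi(a_j^\top r_0-c_j),\qquad \sigma=\kappa(\chi+\delta),\qquad r=r_0+\frac{\sigma^3}{\underline\rho}(p_0-r_0).\tag{5}$$

The planned funnel is the ball $B(r,\sigma^3)$.

Formula (4) blends locally valid choices by a partition of unity, as in Browder's selection argument [13]. Its particular feature is the set $J_k$: an anchor is not tested against a soft inequality for which no point of $H$ does better. For $n=1$ the anchors form a uniform grid on the hard interval, and the lower endpoint keeps a positive weight while the soft interval leaves through it. The next lemma, a rounding argument of Shapley–Folkman type, shows that some anchor always keeps a positive weight.

**Lemma 1.** *Let $H,S$ be polytopes satisfying (3). They are compatible if and only if $\min_j\eta_j\ge0$, and in contact if and only if $\min_j\eta_j=0$. If they are compatible, then $\omega_k>0$ for some $k\ge1$.*

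*Proof.* The sets $H-S=(1+\lambda)H+Q$ and $-S=\lambda H+Q$ have the same normal fan, namely the common refinement of those of $H$ and $Q$. Hence

$$H-S=\{y:\ a_j^\top y\le\eta_j\text{ for all }j\}.$$

Compatibility means $0\in H-S$, and contact means $0\in\partial(H-S)$. This proves the first statement.

Now let $0\in H-S$. By Carathéodory's theorem,

$$0=(1+\lambda)\sum_{i\in I}\beta_ih_i+q,$$

where $q\in Q$, the $h_i$ are vertices of $H$, $|I|\le n+1$, and the $\beta_i$ are positive with sum one. For each $i$ take the largest integer strictly below $(1+\lambda)\nu\beta_i$. These integers are nonnegative, and their sum is at least $(1+\lambda)\nu-(n+1)\ge\nu$. So there are integers $0\le\nu_i<(1+\lambda)\nu\beta_i$ with sum $\nu$.

The anchor $p_k=\sum_i\nu_ih_i/\nu$ satisfies

$$-p_k=\lambda\sum_{i\in I}\beta_i'h_i+q,\qquad \beta_i'=\frac{(1+\lambda)\beta_i-\nu_i/\nu}{\lambda}>0,\qquad\sum_{i\in I}\beta_i'=1 .$$

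By (3), $p_k\in S$. Suppose that $a_j^\top p_k=c_j$. Then $-p_k$ maximizes $a_j$ over $\lambda H+Q$, so $\sum_i\beta_i'h_i$ maximizes $a_j$ over $H$. All the $\beta_i'$ are positive, so every $h_i$ with $i\in I$ is a maximizer, and $j\notin J_k$. Therefore every factor of $\omega_k$ is positive. ∎

**Lemma 2.** *Under Assumption 2 and (3), the planner (4), (5) has the following properties.*

1. *The functions $r,\sigma$ belong to $W^{2,\infty}$, with norms bounded independently of $\delta$. They are $C^2$ if $P$ is.*
2. *We have $0\le\sigma\le1$, and $\sigma(t)=0$ if and only if $\delta=0$ and $t\in Z$.*
3. *We have $B(r(t),\sigma^3(t))\subseteq R_\delta(t)$ for all $t\ge0$.*

*Proof.* Condition (3) passes to limits, so Lemma 1 applies on the closure of the range of $P$. On this compact set the denominator in (4) is continuous and positive, and therefore bounded away from zero. Since $\phi$ is $C^2$, both $r$ and $\sigma$ are $C^2$ functions of $(P,\delta)$ near a compact set containing all the values taken. This gives 1).

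Note that $r_0\in H$ and $0\le\phi(\tau)\le\min\{\tau_+,1\}$. During a conflict, $r_0\notin S$, so $\chi=\omega_0\in(0,1]$.

At a compatible time, $\omega_0=0$. For an anchor of positive weight, the number $a_j^\top p_k-c_j$ is positive if $j\in J_k$ and equals $\eta_j$ otherwise. Thus $\gamma_j=a_j^\top r_0-c_j$ lies in $[0,\eta_j]$ and is positive whenever $\eta_j$ is. By Lemma 1, $\chi$ vanishes exactly on $Z$. Since $\chi\le1$ and $\kappa\le1/2$, this gives 2). Moreover $\chi\le\min_j\gamma_j$, so

$$B(r_0,\chi)\subseteq S\quad\text{at compatible times.}\tag{6}$$

Finally, put $\psi=\sigma^3/\underline\rho$. Since $\chi+\delta\le2\le\bar\rho$, we have $\psi\le(\chi+\delta)/\bar\rho\le1$. Every $x\in B(r,\sigma^3)$ has the form $r_0+\psi(h-r_0)$ with $h\in B(p_0,\underline\rho)\subseteq H$. Hence $x\in H$ and $\|x-r_0\|\le\chi+\delta$. Together with (6), this gives 3). ∎

### B. Funnel-Based Controller Design

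The controller uses $r$, $\sigma$ and their first derivatives, which are explicit functions of $P$ and $\dot P$. It is defined in two steps at the times when $\sigma>0$.

**Step I.** Form the normalized position error and its combination with the velocity error:

$$z=\frac{x-r}{\sigma^3},\qquad s=z+\sigma\dot z=\frac{v-\dot r}{\sigma^2}+(1-3\dot\sigma)z.\tag{7}$$

**Step II.** With any gain $k_v>0$, apply the usual funnel feedback [3]:

$$u=-k_v\Phi(s),\qquad \Phi(s)=\frac{s}{1-\|s\|^2}.\tag{8}$$

A *solution* of the closed loop is a locally absolutely continuous pair $(x,v)$ that satisfies $\|s\|<1$ wherever $\sigma>0$, and satisfies (1), (8) almost everywhere. The value of $u$ on a null set is immaterial.

The map $\Phi$ is a homeomorphism of the open unit ball onto $\mathbb R^n$. Its Jacobian is symmetric with all eigenvalues at least one, so

$$(s_1-s_2)^\top(\Phi(s_1)-\Phi(s_2))\ge\|s_1-s_2\|^2.\tag{9}$$

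### C. Stability Analysis

The first theorem does not depend on how the funnel was planned.

**Theorem 1.** *Let Assumption 1 hold, and let $r,\sigma\in W^{2,\infty}$ with $\sigma\ge0$. Suppose that $Z_\sigma=\{t:\sigma(t)=0\}$ is a null set, and that $\sigma(0)>0$, $\|z(0)\|<1$ and $\|s(0)\|<1$. Then the closed loop (1), (8) has a unique solution on $[0,\infty)$, and:*

1. *$\|x-r\|\le\sigma^3$ at all times, with strict inequality outside $Z_\sigma$;*
2. *$x$, $v$ and $u$ are bounded in terms of $M$, $N$, $k_v$, $\|d\|_\infty$, the $W^{2,\infty}$ norms of $r$ and $\sigma$, and a lower bound on $1-\|s(0)\|$;*
3. *if $d$ and $\ddot r$ are continuous, then $u$ extends to a continuous function on $[0,\infty)$.*

*Proof.* We first bound an arbitrary solution on an interval $[0,T)$. We then prove existence, uniqueness and continuity of the input, in this order.

Put $\beta=1-3\dot\sigma$ and $w=d-N(x,v)-M(x)\ddot r$. Outside $Z_\sigma$, (7) reads

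$$x=r+\sigma^3z,\qquad v=\dot r+\sigma^2(s-\beta z).\tag{10}$$

Differentiation gives

$$\sigma\dot z=s-z,\qquad \sigma^2\dot s=M^{-1}(x)\big(w-k_v\Phi(s)\big)+\sigma(\alpha_1z+\alpha_2s),\tag{11}$$

where $\alpha_1=(2\dot\sigma-1)\beta-3\sigma\ddot\sigma$ and $\alpha_2=\beta-2\dot\sigma$ are bounded.

The set $[0,T)\setminus Z_\sigma$ consists of an initial interval containing $0$ and at most countably many open intervals whose left endpoints $t_*$ lie in $Z_\sigma$. At every point of $Z_\sigma$ we have $\dot\sigma=0$. Since $\sigma$ is Lipschitz, neither $\sigma^{-1}$ nor $\sigma^{-2}$ is integrable on an interval of positivity that begins or ends at such a point.

***Phase I (position error).*** For $t'<t$ in the same interval, let $E(t,t')=\exp(-\int_{t'}^t\sigma^{-1})$. By (11),

$$z(t)=E(t,t')z(t')+\int_{t'}^t\frac{E(t,\tau)}{\sigma(\tau)}\,s(\tau)\,d\tau ,$$

and the weights on the right have total mass one. On the initial interval, the choice $t'=0$ gives $\|z(t)\|<1$.

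On any other interval, let $t'\downarrow t_*$. The logarithmic derivative of $E(t,t')\sigma^{-3}(t')$ with respect to $t'$ is $(1-3\dot\sigma)/\sigma$, which is at least $1/(2\sigma)$ near $t_*$. Hence $E(t,t')\sigma^{-3}(t')\to0$. As $x-r$ is continuous at $t_*$, it follows that $E(t,t')z(t')\to0$. So $z(t)$ is an average of values of $s$, and again $\|z(t)\|<1$.

By (10),

$$\|x-r\|\le\sigma^3,\qquad\|v-\dot r\|\le(1+|\beta|)\sigma^2.\tag{12}$$

These inequalities extend to $Z_\sigma$ by continuity. This proves 1) and bounds $x$, $v$ and $w$.

***Phase II (input).*** By Phase I and (11), there are constants $\mu,c>0$, depending only on the quantities listed in 2), such that

$$\frac{\sigma^2}{2}\frac{d}{dt}\|s\|^2\le-\frac{k_v\mu\|s\|^2}{1-\|s\|^2}+c .$$

Choose $\bar s\in[\|s(0)\|,1)$ so that the right side is at most $-1$ when $\|s\|\ge\bar s$.

Suppose that $\|s(t_1)\|>\bar s$. Then $\|s\|$ increases backward in time throughout the interval containing $t_1$. On the initial interval this contradicts $\|s(0)\|\le\bar s$. On any other interval it gives

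$$\|s(t)\|^2\ge2\int_t^{t_1}\sigma^{-2}\to\infty\quad\text{as }t\downarrow t_*,$$

which is also impossible. Thus $\|s\|\le\bar s$ and $\|u\|\le k_v\bar s/(1-\bar s^2)$. This proves 2).

***Phase III (existence).*** Replace $\sigma$ by $\sigma+1/i$. For large $i$ the initial conditions hold with a margin independent of $i$, and the closed loop is a regular Carathéodory equation. By Phases I and II, its maximal solution stays in a compact subset of the domain over bounded times, so it is global.

These solutions are bounded and Lipschitz uniformly in $i$, and they satisfy $\|s\|\le\bar s$ with a common $\bar s<1$. A subsequence therefore converges locally uniformly. Outside $Z_\sigma$ the corresponding inputs converge pointwise to (8), evaluated along the limit. Since $Z_\sigma$ is null, dominated convergence in the integral form of (1) shows that the limit is a solution.

***Phase IV (uniqueness).*** Two solutions agree on $Z_\sigma$ by (12), and on the initial interval by the local Lipschitz property. For any other interval it suffices to show that they agree just after its left endpoint $t_*$.

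Let $\tilde z,\tilde s$ be the differences of their errors. By (10), (11) and the bounds already obtained,

$$\sigma^2\dot{\tilde s}=-k_vM^{-1}(x_1)\big(\Phi(s_1)-\Phi(s_2)\big)+O(\sigma)\big(\|\tilde z\|+\|\tilde s\|\big).$$

Put $M_*=M(r(t_*))$ and $V_1=\frac12(\tilde s^\top M_*\tilde s+\|\tilde z\|^2)$. We have $M_*M^{-1}(x_1)\to I$ as $t\downarrow t_*$, and $\Phi$ is Lipschitz on $B(0,\bar s)$. Hence, by (9), for $t$ close enough to $t_*$,

$$\sigma\dot V_1\le-\frac{k_v}{2\sigma}\|\tilde s\|^2-\|\tilde z\|^2+c'\|\tilde s\|\big(\|\tilde s\|+\|\tilde z\|\big)\le-c''V_1$$

with constants $c',c''>0$. Thus $V_1(t)\le V_1(t')E(t,t')^{c''}$. Since $V_1$ is bounded, letting $t'\downarrow t_*$ gives $V_1(t)=0$.

***Phase V (continuity of the input).*** Under the hypothesis of 3), $w$ is continuous along the solution. Fix $t_0\in Z_\sigma$, and put

$$s_0=\Phi^{-1}(w(t_0)/k_v),\qquad V_2=(s-s_0)^\top M(x(t_0))(s-s_0).$$

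By (9) and (11), $\sigma^2\dot V_2\le-2k_v\|s-s_0\|^2+o(1)$ as $t\to t_0$. So there is $c>0$ with the following property: for every $\epsilon>0$, on some open interval $U$ around $t_0$,

$$\sigma^2\dot V_2\le-c(V_2-\epsilon)\quad\text{almost everywhere in }U\setminus Z_\sigma .$$

Recall that $V_2$ is bounded and $\sigma^{-2}$ is not integrable at points of $Z_\sigma$. It follows that $V_2\le\epsilon$ on every component of $U\setminus Z_\sigma$ whose left endpoint is in $Z_\sigma$. At most one other component exists. If it ends at $t_0$, the same inequality gives $\limsup_{t\uparrow t_0}V_2\le\epsilon$. Otherwise it stays away from $t_0$.

Hence $s\to s_0$ and $u\to-w(t_0)$ as $t\to t_0$ outside $Z_\sigma$. Setting $u=-w$ on $Z_\sigma$ makes $u$ continuous. ∎

We now combine the controller with the planner. The Appendix gives a causal start-up that preserves Lemma 2 and makes $z(0)=s(0)=0$.

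**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the constraints be matched. Let $x(0)$ be interior to $R_0(0)$, let $v(0)$ be arbitrary, and let $\delta\in[0,1]$. If $\delta=0$, assume that $Z$ is a null set. Then the planner (4), (5), with the start-up, and the control law (8) guarantee*

$$x(t)\in R_\delta(t)\quad\text{for all }t\ge0,$$

*with $v$ and $u$ bounded independently of $\delta$. The output is interior to $R_\delta(t)$ unless $\delta=0$ and $t\in Z$. The input is continuous if $d$ is continuous and $P$ is $C^2$.*

*For axis-parallel boxes the same can be achieved coordinate by coordinate, as in [6]. In that case $R_\delta$ is replaced throughout by the product of the $n$ one-dimensional regions, and $Z$ by the union of their contact sets.*

*Proof.* The first part follows from Lemma 2 and Theorem 1. For the second, run the one-dimensional planner on each coordinate to obtain $r_i$ and $\sigma_i$. Put $r=(r_1,\dots,r_n)^\top$ and $\sigma=\prod_i\sigma_i$. Since $\sigma\le\sigma_i$, the ball $B(r,\sigma^3)$ lies in the product region. Now apply the start-up and Theorem 1. ∎

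**Remark 2.** The null-set hypothesis cannot be dropped for single-valued feedbacks $u(t,x,v)$. Take $n=1$ and $\ddot x=u+d$. On $Z$ the CCR is a single point, so the constraints determine $x$, $v$ and $\dot v$ almost everywhere on $Z$. If $Z$ has positive measure, one feedback cannot serve both $d=0$ and $d=1$.

**Remark 3.** For $\delta=0$ the input is bounded, but the gains in (7) are not, as in prescribed-time control. Exact measurements are therefore assumed. For $\delta>0$ the gains are finite, the hard constraint holds strictly, and nothing is assumed about $Z$. The input bound does not deteriorate as $\delta\to0$.

### D. Necessity of the Matching Condition

We now keep the hard set fixed and let a target $y(t)$ carry the soft set:

$$H(t)=H,\qquad S(t)=S+y(t).\tag{13}$$

With $K=H-S$, compatibility means $y(t)\in K$ and contact means $y(t)\in\partial K$.

We use Shephard's criterion [14] (see also [15, Sec. 3.2]): *a positive multiple of a polytope $P_1$ is a Minkowski summand of a polytope $P_2$ if and only if the normal fan of $P_2$ refines that of $P_1$.*

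**Theorem 3.** *Let $H,S$ be $n$-dimensional polytopes that are not matched. There are constants $c,\delta_0>0$ and a real-analytic target $y$, bounded with all its derivatives and having isolated contact instants, with the following property. If $0<\delta\le\delta_0$, if $x$ has a locally absolutely continuous derivative, and if $x(t)\in R_\delta(t)$ for all $t\ge0$, then*

$$\|\ddot x\|_\infty\ge c/\delta .$$

*In particular, no solution of (1) stays in the CCR with $v$ and $u$ bounded.*

*Proof.* By Shephard's criterion, some maximal cone in the fan of $-S$ lies in no maximal cone of the fan of $H$. Its interior is connected, so it is not covered by the disjoint interiors of the maximal cones of $H$. It therefore contains a unit vector $a$ that is maximized over $H$ on a face of positive dimension. After a small perturbation of $a$, this face is an edge $[h,h']$.

The vector $a$ is minimized over $S$ at a single vertex $q$. As $S$ is a polytope, there is $\epsilon>0$ with

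$$a^\top(q'-q)\ge\epsilon\|q'-q\|\quad\text{for all }q'\in S.\tag{14}$$

Put $y_0=h-q$, choose $y^\circ$ in the interior of $K$, and let

$$y(t)=y_0+\tfrac12(h'-h)\sin t+\tfrac12e^{-t}(y^\circ-y_0).$$

Every contact instant is a zero of one of finitely many analytic functions, one for each facet of $K$. None of them vanishes at $t=0$, so the contact instants are isolated. When $\sin t\ge0$, the point $y(t)$ is a convex combination of $h-q$, $h'-q$ and $y^\circ$, so the constraints are compatible.

For all large $t$ with $\sin t\ge0$, the condition $x(t)\in R_\delta(t)$ thus gives

$$x(t)-h-\tfrac12(h'-h)\sin t=(q'-q)+\xi,\qquad q'\in S,\quad\|\xi\|\le2\delta .$$

The inner product of the left side with $a$ is nonpositive, because $x(t)\in H$. By (14), $\|q'-q\|\le2\delta/\epsilon$, and therefore

$$\big\|x(t)-h-\tfrac12(h'-h)\sin t\big\|\le(2+2/\epsilon)\delta.\tag{15}$$

Since $h$ is a vertex, there is a linear functional $\ell$ with $\ell(\,\cdot-h)\ge0$ on $H$ and $\ell(h'-h)=\pi$. Let $f(t)=\ell(x(t)-h)$, and let $t_0$ be a large multiple of $2\pi$. By (15) there is $C>0$, depending only on $H$ and $S$, such that for $0<\tau\le\pi/2$

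$$f(t_0-\tau)\ge0,\qquad f(t_0)\le C\delta,\qquad f(t_0+\tau)\ge\tfrac\pi2\sin\tau-C\delta\ge\tau-C\delta .$$

Consequently,

$$\tau^2\|\ddot f\|_\infty\ge f(t_0+\tau)-2f(t_0)+f(t_0-\tau)\ge\tau-3C\delta .$$

For small $\delta$ we may take $\tau=6C\delta$, which gives $\|\ddot f\|_\infty\ge1/(12C\delta)$. This proves the lower bound.

Since $R_0\subseteq R_\delta$ for every $\delta$, a trajectory in the CCR has unbounded acceleration. On the other hand, bounded $x$, $v$ and $u$ in (1) give bounded acceleration. ∎

Theorems 2 and 3 settle the problem for polytopes moving as in (13), and they show that knowledge of the plant or of the future does not enlarge the class of solvable pairs. Three consequences follow.

- If $S$ is a box, then $H$ must be a box with the same edge directions. An arbitrarily small misalignment makes the problem unsolvable.
- A hard triangle $H$ cannot be paired with a small copy $\lambda H$, but it can be paired with the reflected copy $-\lambda H$.
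- Every hard polytope $H$ can be paired with the centrally symmetric soft set $\lambda(H-H)$, for any $\lambda>0$.

**Remark 4.** The obstruction is due to inertia, and the order $1/\delta$ is sharp. Triangulate $K$, choose a point of $H\cap(S+y)$ at each node $y$, and interpolate linearly. Composing with the projection onto $K$ gives a Lipschitz map $F$ with $F(y(t))\in R_0(t)$. So bounded velocity is always achievable. Mollifying $F$ at a scale proportional to $\delta$ gives a trajectory in $R_\delta$ with acceleration $O(1/\delta)$.

## IV. Planar Tracking in a Convex Safe Set

In the example of [6], a robot follows a target within a rectangular tolerance while staying in a rectangular safe set. We now determine which other convex safe sets allow exact consistency. Consider (13) with $n=2$, where $S$ is an axis-parallel rectangle and $H$ is any compact convex set with nonempty interior.

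Call $H$ a *rounded box* if it is obtained from an axis-parallel rectangle by replacing some of its corners, possibly none, with convex $C^{1,1}$ arcs. Each arc must be tangent to both adjacent sides, and a segment of positive length must remain on every side.

**Theorem 4.** *The following are equivalent.*

1. *$H$ is a rounded box.*
2. *For every target $y\in W^{2,\infty}$ with a null contact set, some $x\in W^{2,\infty}$ satisfies $x(t)\in R_0(t)$ for all $t\ge0$.*

*If they hold, then (4) can be replaced by another memoryless formula for which the first part of Theorem 2 remains valid, apart from the continuity of the input.*

In particular, the problem is unsolvable for discs, ellipses and chamfered rectangles.

*Proof.* For a corner $q$ of $S$, let $A_q$ be the open quarter circle of unit vectors that are minimized over $S$ only at $q$. Let $G_q$ be the closure of the set of points of $\partial H$ with an outer normal in $A_q$.

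The boundary of $H$ consists of the four arcs $G_q$ and the four segments $F$ in which $H$ meets the sides of its bounding rectangle. Any of these may be a single point. The boundary of $K$ consists of the arcs $G_q-q$ and four nondegenerate segments $F-F'$, where $F'$ is the side of $S$ whose outer normal is opposite to that of $F$. If $h\in\partial H$ has an outer normal in $A_q$, then

$$H\cap(S+h-q)=\{h\}.\tag{16}$$

***Sufficiency.*** Near each $\bar y\in\mathbb R^2$ we construct a $C^{1,1}$ map $f$ with values in $H$ such that

$$f(y)-y\in\operatorname{int}S\quad\text{whenever }y\in\operatorname{int}K.\tag{17}$$

*Case I: $\bar y\notin\partial K$.* A suitable constant map works. Outside $K$ any point of $H$ will do.

*Case II: $\bar y$ is relatively interior to a segment $F-F'$, or $\bar y=h-q$ with $G_q=\{h\}$.* In the first situation, write $\bar y=h-q'$ with $h\in F$ and $q'$ relatively interior to $F'$. In both situations $K$ coincides with $h-S$ near $\bar y$, so the constant $h$ works.

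*Case III: $\bar y\in G_q-q$ for a rounded corner.* The arc $G_q$ continues into segments at both ends. Hence $K$ coincides with $H-q$ near $\bar y$, and its boundary is $C^{1,1}$ there. The vector $\xi$ from $q$ to the center of $S$ points transversally out of $H$ along $G_q$. The implicit function theorem gives a $C^{1,1}$ function $\tau$ with $\tau(\bar y)=0$ and

$$f(y)=y+q+\tau(y)\xi\in\partial H .$$

For $y\in\operatorname{int}K$ near $\bar y$ we have $0<\tau(y)<1$, which gives (17).

Finitely many of these neighborhoods, together with the complement of $K$, cover the plane. Since $H$ and $\operatorname{int}S$ are convex, a smooth partition of unity yields a global $C^{1,1}$ map $f:\mathbb R^2\to H$ satisfying (17). By continuity, $f(y)-y\in S$ on $K$. For $y\notin\operatorname{int}K$ we have $f(y)-y\notin\operatorname{int}S$.

Now take any $p_0\in\operatorname{int}H$, and use (5) with

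$$r_0=f(y),\qquad\omega_0=\phi\big(\operatorname{dist}(y,K)^2\big).$$

Both are $C^{1,1}$ functions of $y$. The function $\chi$ vanishes exactly when $y\in\partial K$, and (6) holds. So Lemma 2 holds, apart from its $C^2$ statement, and Theorem 1 applies. The trajectory $x=r_0$ gives 2).

***Necessity.*** Assume 2).

*Step 1: a uniform bound.* For a target $y$ on $[-1,1]$, let $\mathcal A(y)\in[0,\infty]$ be the infimum of $\|\ddot x\|_\infty$ over trajectories in its CCR. We claim that $\mathcal A$ is bounded on every bounded subset of $W^{2,\infty}([-1,1])$, with no condition on contact sets.

Fix $y^\circ\in\operatorname{int}K$, and put $y^\theta=y^\circ+\theta(y-y^\circ)$ for $0<\theta<1$. If $y(t)\in K$, then $y^\theta(t)\in K$. The Arzelà–Ascoli theorem therefore gives

$$\mathcal A(y)\le\liminf_{\theta\uparrow1}\mathcal A(y^\theta).$$

The contact sets of the targets $y^\theta$ are pairwise disjoint, so all but countably many of them are null.

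If the claim failed, there would thus be a bounded sequence of targets $y_i$ with null contact sets and $\mathcal A(y_i)\to\infty$. Run them one after another, joined in a $C^1$ manner by cubic arcs of unit duration. To each joining arc add $t^2(1-t)^2\xi$ with $\|\xi\|\le1$. Since $\partial K$ has zero area, Fubini's theorem shows that the contact set of the arc is null for almost every $\xi$. The resulting target contradicts 2), which proves the claim.

*Step 2: the arcs.* If $G_q$ is a point, it is a corner of the bounding rectangle. Suppose that it is not a point. Take $h,h'\in G_q$ with outer normals $a,a'\in A_q$ and $0<\tau=\|h'-h\|<1$. Put $e=(h'-h)/\tau$.

By Step 1, the target $y(t)=h-q+te$ admits a trajectory in its CCR with $\|\ddot x\|_\infty\le A$, where $A$ does not depend on $h,h'$. By (16), $x(0)=h$ and $x(\tau)=h'$. The function $a^\top x$ is maximal at $t=0$, and $a'^\top x$ is maximal at $t=\tau$. Taylor's formula gives

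$$-A\tau/2\le a^\top e\le0\le a'^\top e\le A\tau/2 .$$

Some vector of $A_q$ between $a$ and $a'$ is therefore orthogonal to $e$. Its angles with $a$ and $a'$ are less than $\pi/2$ and have sines at most $A\tau/2$. Hence the angle between $a$ and $a'$ is at most $\frac{\pi}{2}A\|h'-h\|$.

Letting $h'\to h$ shows that no point of $G_q$ has two normals in $A_q$. An endpoint of $G_q$ has an axis direction as a normal, so by convexity of its normal cone it has no normal in $A_q$. Thus the normal is Lipschitz along the open arc and sweeps all of $A_q$. This means that $G_q$ is a $C^{1,1}$ arc tangent to both adjacent sides.

*Step 3: the sides.* Suppose that a segment $F$ adjacent to such an arc is a single point $h$. Then $G_q-q$ and $h-F'$ join into a $C^{1,1}$ curve in $\partial K$. Let the target follow this curve at a small constant speed, passing from the arc to the segment at $t=0$. The CCR forces $x(t)=y(t)+q$ for $t<0$ and $x(t)=h$ for $t>0$. The velocity jumps, so $\mathcal A(y)=\infty$, contrary to Step 1.

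Finally, a segment $F$ between two sharp corners is a whole side of the bounding rectangle. So all four segments have positive length, and $H$ is a rounded box. ∎

## V. Conclusions

For aligned boxes moving with bounded acceleration and touching only on a null set of times, the soft constraint need not be relaxed at any compatible instant. A model-free controller keeps an uncertain EL system in the CCR itself with bounded input. Among polytopes, this is possible for all such motions exactly when a scaled copy of the hard set is a Minkowski summand of the reflected soft set. For a soft rectangle translating in the plane, the admissible convex hard sets are the rounded boxes. The classification of curved sets in dimension three and higher, and the effect of measurement noise, are not treated here.

## Appendix: Arbitrary Initial States in the CCR

Let $x(0)$ be interior to $R_0(0)$. Then $0\notin Z$. Either the two sets are disjoint at $t=0$ and $x(0)$ is interior to $H(0)$, or $x(0)$ is interior to both. Each situation persists under small changes of $P$ and of the point.

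Define the clock

$$\theta(t)=\int_0^t\big(1+\|\dot P(\tau)\|^2\big)\,d\tau ,$$

which bounds both $t$ and $\|P(t)-P(0)\|$. There are therefore $\theta_0>0$ and $\epsilon_0\in(0,1]$, depending only on $P(0)$, $x(0)$ and $v(0)$, such that

$$B\big(x(0)+tv(0),\epsilon_0\big)\subseteq R_0(t)\quad\text{whenever }\theta(t)\le\theta_0 .$$

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and equal to zero on $[\theta_0,\infty)$. Replace $r$ and $\sigma$ by

$$\hat r=\zeta(\theta)\big(x(0)+tv(0)\big)+\big(1-\zeta(\theta)\big)r,\qquad\hat\sigma=\epsilon_0\sigma .$$

Since $\hat\sigma^3\le\min\{\epsilon_0,\sigma^3\}$ and $R_\delta(t)$ is convex, we have $B(\hat r,\hat\sigma^3)\subseteq R_\delta(t)$. The other statements of Lemma 2 are unchanged. Moreover $\hat r(0)=x(0)$ and $\dot{\hat r}(0)=v(0)$, so $z(0)=s(0)=0$ for every $\delta$. The same construction applies to the product region of Theorem 2 and, with $P=y$, to Section IV.

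## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[3] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Mathematics of Control, Signals, and Systems*, vol. 33, pp. 151–194, 2021.

[4] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Automatic Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

[5] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, pp. 1217–1226, 2014.

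[6] F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, "Funnel control under hard and soft output constraints," in *IEEE Conference on Decision and Control*, 2022. Extended version: arXiv:2208.02006.

[7] F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, "Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints," arXiv:2510.11393.

[8] L. Lanza, "Exact output tracking in prescribed finite time via funnel control," *Automatica*, 2024.

[9] J. Göbel, D. Dennstädt, L. Lanza, K. Worthmann, T. Berger, and T. Damm, "On model predictive funnel control with equilibrium endpoint constraints," arXiv:2505.20090.

[10] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[11] M. V. Balashov and D. Repovš, "On the splitting problem for selections," arXiv:0807.3104.

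[12] C. Fefferman, A. Israel, and G. K. Luli, "Finiteness principles for smooth selection," *Geometric and Functional Analysis*, vol. 26, pp. 422–477, 2016.

[13] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces," *Mathematische Annalen*, vol. 177, pp. 283–301, 1968.

[14] G. C. Shephard, "Decomposable convex polyhedra," *Mathematika*, vol. 10, pp. 89–95, 1963.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
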